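# EXACT MEASUREMENT THRESHOLDS FOR THE RECOVERY OF BLOCK $k$-SPARSE SIGNALS WITH LONG BLOCKS BY WEIGHTED $\ell_{2,p}-\alpha\ell_{2,q}$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many Gaussian measurements the weighted $\ell_{2,p}-\alpha\ell_{2,q}$ minimization needs when the blocks are long, with matching bounds for success and failure. The exponent $p=2/3$ turns out to be critical. For $p<2/3$, under an explicit bound on $k$, a signal with $k$ nonzero blocks of length $d\to\infty$ is recovered from exactly $kd$ measurements and not from $kd-1$. For $p=1/2$ this covers all $k\le 97$. For $p>2/3$ a positive proportion of extra measurements is necessary. For uniform recovery we find asymptotically optimal non-uniform weights in closed form, and we compute the number of measurements saved by the subtracted norm when $p=1$.

*Mathematics subject classification:* 94A12, 90C26, 60B20.

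*Key words:* Compressed sensing, Block-sparsity, Weighted $\ell_{2,p}-\alpha\ell_{2,q}$ minimization, Prior block support information, Phase transition.

## 1. Introduction

Compressed sensing reconstructs a structured vector $x\in\mathbb R^n$ from $y=Ax$, where $A\in\mathbb R^{N\times n}$ and $N<n$. Here $x$ consists of blocks $x[i]\in\mathbb R^{d_i}$, $1\le i\le m$, of which only $k$ are nonzero.

The standard convex decoder is the $\ell_{2,1}$ minimization [5]. Weighted nonconvex versions were studied in [16]. Liu and Wan [8] recently introduced the model

$$\min_{\hat x}\{F(\hat x):A\hat x=y\},\qquad F(x)=\sum_{i=1}^m w_i^p\|x[i]\|_2^p-\alpha\Big(\sum_{i=1}^m w_i^q\|x[i]\|_2^q\Big)^{p/q},\tag{1.1}$$

where $(\alpha,p,q)\in[0,1]\times(0,1]\times[1,2]\setminus\{(1,1,1)\}$ and the weights $w_i\in[0,1]$ encode prior support information. We say that $x$ is *recovered* if it is the unique minimizer of (1.1).

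The analysis in [8] gives a sufficient block restricted isometry condition. That condition becomes stricter as $\alpha$ grows, although the experiments in [8] favor $\alpha>0$. Conditions of this type also tend to be optimized by weights in $\{0,1\}$, see [9]. They do not tell us what the parameters of (1.1) are really worth.

For Gaussian matrices and convex decoders much more is known. The threshold for a fixed signal is a statistical dimension [1]. Stojnic gave sufficient bounds for the $\ell_{2,1}$ minimization [11] and proved that the fixed-signal bound is exact [12]. For long blocks of length $d$ it is about $k(2-k/m)d$. Daei, Haddadi and Amini [3] optimized the weights in this convex, fixed-signal setting. For the scalar $\ell_p$ minimization, bounds on the thresholds appear in [13, 15]. We know of no matching bounds for a nonconvex block model.

An oracle that is told the block support needs $kd$ measurements. This suggests the following question.

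*Can (1.1) be tuned to need no more measurements than the oracle? More generally, how many measurements are saved by $p$, by the weights, and by the subtracted norm?*

We answer this for long blocks. Theorem 3.1 gives the threshold for all parameters. Theorem 3.2 shows that the oracle count is attained, without a single extra measurement, in an explicit range with $p<2/3$, and is not attained for $p>2/3$. Theorems 3.3 and 3.4 evaluate the weights and the subtracted norm. All results concern global minimizers and exactly block sparse signals.

Section 2 contains the notation and lemmas, Section 3 the theorems, and Section 4 some numerical values. Section 5 concludes. The proofs are in Appendices A–I.

## 2. Terminologies and Lemmas

Throughout, $A$ has independent standard normal entries and $d_*=\min_i d_i\ge2$. The *profile* of $x$ is $|x|=(\|x[i]\|_2)_{i\le m}$. Inequalities between vectors are entrywise, $\rho_S$ is $\rho$ with the entries outside $S$ set to zero, and $0^0=1$. Put

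$$Q=q/p,\qquad G(v)=\|v\|_1-\alpha\|v\|_Q,\qquad f(\zeta)=G\big((w_i^p\zeta_i^p)_i\big),$$

so that $F(x)=f(|x|)$. For $v,v'\ge0$ we have

$$G(v)\ge0,\qquad G(v)+G(v')\le G(v+v')\le G(v)+\|v'\|_1.\tag{2.1}$$

Thus $f$ is nondecreasing. It is also homogeneous of degree $p$.

**Definition 2.1.** For a signal $x$ with profile $\xi$ and block support $S$ of size $k\ge1$, let

$$\mathcal N(x)=n-\inf\Big\{\sum_{i=1}^m\Big(\sqrt{t^2\xi_i^2+d_i}-\zeta_i\Big)^2:\ t>0,\ \zeta\ge0,\ f(\zeta)\le f(t\xi)\Big\}.\tag{2.2}$$

For a family $\mathcal S$ of $k$-subsets of $\{1,\dots,m\}$, let $\Sigma(\mathcal S)$ be the set of signals whose block support lies in a member of $\mathcal S$. Let $\mathcal C$ be the cone of all $\rho\in\mathbb R^m_+$ such that

$$f(z+\rho_{S^c})\le f(z+\rho_S)\quad\text{for some }S\in\mathcal S\text{ and some }z\ge0\text{ supported in }S,\tag{2.3}$$

and let $\mathcal N(\mathcal S)=n-\operatorname{dist}^2\big((\sqrt{d_i})_i,\mathcal C\big)$. The family of all $k$-subsets is denoted by $\mathcal S_k$.

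Both numbers are at least $kd_*$: take $\zeta=t\xi$ with $t\to\infty$, or $\rho=(\sqrt{d_i})_{i\in S}$.

Let $J(s)=2s-s^2$. If all $d_i=d$, rescaling gives

$$\frac{\mathcal N(\mathcal S)}d=\sup_{\rho\in\mathcal C}\sum_iJ(\rho_i),\qquad \frac{\mathcal N(x)}d=k+\sup_{f(\zeta)\le f(t\xi)}(P-E),\tag{2.4}$$

where

$$P=\sum_{j\notin S}J(\zeta_j),\qquad E=\sum_{i\in S}\Big(\sqrt{t^2\xi_i^2+1}-\zeta_i\Big)^2.$$

Given $x$ and $h\ne0$, write $h[i]=-a_i\,x[i]/\xi_i+h^\perp[i]$ with $h^\perp[i]\perp x[i]$ for $i\in S$. For $i\notin S$ put $a_i=0$ and $h^\perp[i]=h[i]$. Set

$$r=|h^\perp|,\qquad \Omega_x(h)=\sum_i\sqrt{d_i}\,r_i\big/\|h\|_2.$$

For $x=0$ this definition applies with $r=|h|$.

**Lemma 2.1** (Gordon [6, 7], with Gaussian concentration)**.** *Let $K$ be a compact subset of the unit sphere of $\mathbb R^n$, and let $\omega(K)=\mathbb E\max_{h\in K}\langle g,h\rangle$ for a standard normal vector $g$. For $s>0$, each of the inequalities*

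$$\min_{h\in K}\|Ah\|_2\ge\sqrt{N-1}-\omega(K)-s,\qquad \min_{\|u\|_2=1}\max_{h\in K}\langle u,Ah\rangle\ge\omega(K)-\sqrt N-s$$

*holds with probability at least $1-e^{-s^2/2}$.*

If the last quantity is positive, the second inequality says that $A(\operatorname{conv}K)$ contains the centered ball of that radius.

**Lemma 2.2.**

(i) *$\mathcal N(x)=\sup\{\Omega_x(h)^2:h\ne0,\ F(x+h)\le F(x)\}$.*

(ii) *$|h|\in\mathcal C$ if and only if $F(x+h)\le F(x)$ for some $x\in\Sigma(\mathcal S)$. Moreover $\mathcal N(\mathcal S)=\sup\{\Omega_0(h)^2:h\neq0,\ |h|\in\mathcal C\}$.*

(iii) *If $x$ has at most $k$ nonzero blocks and $\Omega_x\le W$ on $K$, then*
$$\omega(K)\le\Big(1+\sqrt{2\log(m/k)/d_*}\Big)W+\sqrt{3k}.$$

The next lemma is a converse to Gordon's theorem for a product of spheres. Its proof adapts the bidiagonalization used by Silverstein [10]. Related limit theorems for a fixed number of equal blocks come from free probability [2].

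**Lemma 2.3.** *Let $0<\eta\le1/10$, $M=\lceil\eta^{-1}\log(1/\eta)\rceil$ and $d_*\ge(M+1)/\eta$. Let $r\in\mathbb R_+^m$ be a unit vector and $W=\sum_i\sqrt{d_i}\,r_i$. If $\sqrt N\le(1-5\eta)W$, then with probability at least $1-(2M+2)e^{-\eta^2W^2/2}$ there is $h\in\ker A$ with*
$$(1-\eta)r\le|h|\le(1+\eta)r.$$

The following lemma removes the subtracted norm. It follows the majorization idea of Tran and Webster [14].

**Lemma 2.4.** *Let all $w_i=1$.*

(i) *Let $\xi,\zeta\ge0$ be nonincreasing, let $\xi$ have $k\ge1$ nonzero entries, and let $f(\zeta)\le f(\xi)$. Then $\sum_{i>l}\zeta_i^p\le\sum_{i>l}\xi_i^p$ for some $0\le l\le k$.*

(ii) *Let $\mathcal S=\mathcal S_k$ and let $\rho\in\mathcal C$ be nonincreasing. Then (2.3) holds with $S=\{1,\dots,k\}$, and $\|\rho_{S^c}\|_p\le\|\rho_S\|_p$.*

For $p<2/3$ define

$$\lambda=\frac2p-1>2,\qquad K_p=\frac{\lambda^\lambda(\lambda-1)^{\lambda-1}}{(\lambda-2)^{\lambda-2}},\qquad K_p^-=\begin{cases}0.9K_p,&p\le1/2,\\ \lambda^{-\lambda}K_p,&1/2<p<2/3.\end{cases}\tag{2.5}$$

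Note that $K_p^->1$.

**Lemma 2.5.** *Let $I,T$ be disjoint finite sets, let $\xi_i>0$ and $w_i\in(0,1]$ for $i\in I$, and let $\zeta\ge0$ satisfy*
$$\sum_{j\in T}\zeta_j^p\le\sum_{i\in I}w_i^p(\xi_i^p-\zeta_i^p).$$
*Put $P=\sum_{j\in T}J(\zeta_j)$ and $E=\sum_{i\in I}(\sqrt{\xi_i^2+1}-\zeta_i)^2$.*

(i) *If $p<2/3$ and $\sum_Iw_i^2\le\kappa<K_p^-$, then $P\le(1-\delta)E$ for some $\delta=\delta(p,\kappa)\in(0,1)$.*

(ii) *If $p\le1/2$, then $P\le E+0.0015\,\#I$.*

**Lemma 2.6.** *Let $B$ be a $D\times D$ matrix with independent $N(0,1/D)$ entries, and let $u$ be a deterministic unit vector. With probability tending to $1$ as $D\to\infty$,*
$$\langle u,h\rangle^2\le(\log D)^2\|h\|_2\|Bh\|_2\quad\text{for all }h\in\mathbb R^D.$$

## 3. Main Results

We first show that Definition 2.1 gives the true thresholds.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$ and*
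$$d_*\ge C\epsilon^{-2}\log\frac{m}{k\epsilon}.$$
*Let $(\mathcal X,\mathcal N)$ be either $(\{x\},\mathcal N(x))$ or $(\Sigma(\mathcal S),\mathcal N(\mathcal S))$. Each statement below holds with probability at least $1-e^{-\epsilon^2\mathcal N/C}$.*

(i) *If $N\ge(1+\epsilon)\mathcal N$, then every $x\in\mathcal X$ is recovered. Moreover, $F(\hat x)\le F(x)$ implies*
$$\|\hat x-x\|_2\le\frac{12}{\epsilon\sqrt N}\|A(\hat x-x)\|_2.$$

(ii) *If $N\le(1-\epsilon)\mathcal N$, then some $x\in\mathcal X$ is not recovered.*

**Remark 3.1.** The constant does not depend on $p,q,\alpha$, the weights or the signal. Part (i) includes robustness to $\ell_2$-bounded noise. By part (ii), no sufficient condition, including that of [8], can certify recovery with fewer measurements in this regime.

From now on all $d_i=d$.

**Theorem 3.2.** *Fix $m>k$, the parameters of (1.1), and a profile $\xi$ with support $S$ of size $k$ and $f(\xi)>0$. For each $d$ let $x$ be a deterministic signal with profile $\xi$, and let $d\to\infty$.*

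(i) *Let $p<2/3$ and $\sum_{i\in S}w_i^2<K_p^-$. Assume either that all $w_i=1$, with $\alpha$ and $q$ arbitrary, or that $\alpha=0$, $w_i>0$ on $S$ and $w_i=1$ off $S$. If $N\ge kd$, then $x$ is recovered with probability tending to $1$. If $N\le kd-1$, then almost surely it is not recovered.*

(ii) *Let $p>2/3$, with arbitrary $\alpha$, $q$ and weights. There is $c>0$ such that for $N\le(1+c)kd$ the probability of recovery tends to $0$.*

(iii) *The conclusion of* (ii) *also holds if $p<2/3$, $\alpha=0$, all $w_i=1$, the nonzero $\xi_i$ are equal, and $k\ge K_p$.*

(iv) *If $p\le1/2$ and all $w_i=1$, then $kd\le\mathcal N(x)\le1.0015\,kd$ for all $k,m,d,\alpha,q$ and $\xi$.*

**Remark 3.2.** When $N=kd$, every choice of $k$ blocks almost surely supports a solution of $A\hat x=y$. So the $\ell_{2,0}$ minimization cannot identify $x$, while (1.1) does. Message passing with James–Stein shrinkage approaches the ratio $N/(kd)=1$ for long blocks [4]. Part (i) is an exact count for a fixed penalty.

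Next we consider prior information as in [8]. Partition the block indices into the support estimates $\tilde T_1,\dots,\tilde T_L$ and the remainder $\tilde T_0$, of sizes $m_j$. Let $\mathcal S$ consist of all sets with $k_j=\nu_jm_j$ elements in $\tilde T_j$, so that $\nu_j$ is the accuracy of $\tilde T_j$. The weights are constant on each class.

Let $b_p\in[0,1)$ solve $pb^{2-p}+(2-p)b=2(1-p)$, and put $\nu_p^*=b_p^p/(1+b_p^p)$. For $\nu<1/2$ set $b=\max\{b_p,(\nu/(1-\nu))^{1/p}\}$ and

$$\tau=\frac{b+b^{2-p}}{1+b^{2-p}},\qquad \psi(\nu)=\frac{(1+b^{1-p})^2}{1+b^{2-p}},\qquad \theta(\nu)=\frac2p(1-\tau)\tau^{1-p}.\tag{3.1}$$

For $\nu\ge1/2$ set $\psi(\nu)=1/\nu$ and $\theta(\nu)=0$. Finally let $\Psi=\sum_{j=0}^Lk_j\psi(\nu_j)$.

**Theorem 3.3.** *Let $p<q$.*

(i) *Every choice of class weights satisfies $\mathcal N(\mathcal S)/d\ge\Psi-L-5$.*

(ii) *The class weights $w_j^*=(\theta(\nu_j)/\theta(0))^{1/p}\in[0,1]$ satisfy*
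$$\mathcal N(\mathcal S)/d\le\Psi+2\alpha\big(\mathcal N(\mathcal S)/d\big)^{p/q}.$$

(iii) *If all $w_i=1$, then $k\psi(k/m)-5\le\mathcal N(\mathcal S_k)/d\le k\psi(k/m)$.*

**Remark 3.3.** For fixed $p,q,L$ and $k\to\infty$, the weights $w^*$ are asymptotically optimal and the optimal threshold is $(1+o(1))\Psi d$. The excluded case $p=q=1$ is the same program as $p=1$, $\alpha=0$. Additivity over the classes was found in [3] for the convex fixed-signal problem.

Nonconvexity creates a critical accuracy $\nu_p^*>0$. If all $\nu_j\le\nu_p^*$, then by (i) and (iii) no weights save more than $(L+5)d$ measurements, however large $k$ is. The weight $w_j^*$ is fractional exactly when $\nu_p^*<\nu_j<1/2$.

By (iii), the subtracted norm changes the unweighted threshold by at most $5d$. For $p=1$ we can compute its effect exactly.

**Theorem 3.4.** *Let $p=1$, $q\in(1,2]$, $\bar\nu<1/2$ and all $w_i=1$. There is $k_0=k_0(q,\bar\nu)$ such that for $k_0\le k\le\bar\nu m$ and all $\alpha\in[0,1]$,*
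$$\frac{\mathcal N(\mathcal S_k)}d=m-\frac{(m-2k+\alpha)^2}{m-2\alpha+\alpha^2}.$$

**Remark 3.4.** The value does not depend on $q$. As $m\to\infty$ it tends to $4k-\alpha(4-\alpha)$. In that limit the $\ell_{2,1}$ threshold is $4kd$ and the $\ell_{2,1}-\ell_2$ threshold is $(4k-3)d$. Theorem 3.1 resolves this difference once $d\gg k^2\log m$.

## 4. Numerical Examples

The values below are evaluations of the formulas above. No simulation is involved.

Table 4.1: Theorem 3.2 with all $w_i=1$.

| $p$ | $4/7$ | $1/2$ | $2/5$ | $1/3$ |
|---|---|---|---|---|
| $kd$ measurements suffice for $k\le$ | 2 | 97 | 1555 | 26666 |
| They do not (equal norms, $\alpha=0$) for $k\ge$ | 26 | 108 | 1728 | 29630 |

The entry 97 applies in particular to the parameters $p=\alpha=0.5$, $q=1.5$ used in the experiments of [8].

For $p=1$ and $\nu\le1/2$, formula (3.1) gives $w^*=1-2\nu$ and $\psi=4(1-\nu)$. For $p=1/2$ the critical accuracy is $\nu^*_{1/2}=1-1/\sqrt3\approx0.423$, and $\psi=1+2/\sqrt3$ below it.

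Table 4.2: The pairs $(w^*,\psi)$ of Theorem 3.3.

| $\nu$ | 0.2 | 0.4 | 0.45 | 0.5 | 0.8 |
|---|---|---|---|---|---|
| $p=1$ | (0.6, 3.2) | (0.2, 2.4) | (0.1, 2.2) | (0, 2) | (0, 1.25) |
| $p=1/2$ | (1, 2.155) | (1, 2.155) | (0.484, 2.136) | (0, 2) | (0, 1.25) |

## 5. Conclusions

For long blocks, the Gaussian thresholds of (1.1) reduce to optimization problems over block norms. Solving them reveals the critical exponent $2/3$, the optimal weights with their critical accuracy, and the value of the subtracted norm. We have not settled the endpoint $p=2/3$ or the range $K_p^-\le k<K_p$. We also do not claim that a particular algorithm reaches the global minimizer.

## Appendix A

*Proof of Lemma 2.2.* (i) Since $\|h\|_2^2=\|a\|_2^2+\|r\|_2^2$,

$$\Omega_x(h)^2=\sup_{t>0}\Big(2t\sum_i\sqrt{d_i}\,r_i-t^2\|h\|_2^2\Big)=n-\inf_{t>0}\sum_i\big[(ta_i)^2+(tr_i-\sqrt{d_i})^2\big].\tag{A.1}$$

The $i$th bracket is the squared distance from $(t\xi_i,\sqrt{d_i})$ to the point $t(\xi_i-a_i,r_i)$, whose norm is $\zeta_i=t\|x[i]+h[i]\|_2$. It is therefore at least $(\sqrt{t^2\xi_i^2+d_i}-\zeta_i)^2$, with equality when the two points lie on one ray. Every pair $(t,\zeta)$ is realized in this way by some $h\neq0$.

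(ii) Let $\rho=|h|$. If $x$ is supported in $S$ and $F(x+h)\le F(x)$, put $z=|x+h|_S$. Then $|x|\le z+\rho_S$, which gives (2.3). Conversely, given (2.3), take $x[i]$ of norm $z_i+\rho_i$ and opposite to $h[i]$ for $i\in S$. The formula for $\mathcal N(\mathcal S)$ is (A.1) with $x=0$.

(iii) Let $\sigma=\sqrt{2\log(m/k)}$ and $Z_i=(\|g[i]\|_2-\sqrt{d_i}-\sigma)_+$. Concentration gives $\mathbb P(Z_i>s)\le(k/m)e^{-s^2/2}$, so $\mathbb EZ_i^2\le2k/m$. For $h\in K$,

$$\langle g,h\rangle\le\sum_i(\sqrt{d_i}+\sigma)r_i+\Big(\sum_iZ_i^2+\sum_{i\in S}\langle g[i],x[i]/\xi_i\rangle^2\Big)^{1/2}.$$

Take the maximum over $K$ and then expectations. □

## Appendix B

*Proof of Lemma 2.3.* Adding rows shrinks the kernel, so we may assume $N=\lfloor(1-5\eta)^2W^2\rfloor$. Since $W^2\ge d_*$, this exceeds $M$.

We construct orthonormal vectors $v_{0,i},\dots,v_{M,i}$ in each $\mathbb R^{d_i}$ and orthonormal vectors $u_1,\dots,u_{M+1}$ in $\mathbb R^N$. Write $v_j=(r_iv_{j,i})_i\in\mathbb R^n$. Start with arbitrary unit vectors $v_{0,i}$ and write $Av_0=Y_0u_1$ with $Y_0>0$. For $j=1,\dots,M$, do the following.

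- Let $\chi_{j,i}v_{j,i}$, with $\chi_{j,i}>0$, be the component of $(A^{\mathsf T}u_j)[i]$ orthogonal to $v_{0,i},\dots,v_{j-1,i}$.
- Let $Y_ju_{j+1}$, with $Y_j>0$, be the component of $Av_j$ orthogonal to $u_1,\dots,u_j$.

For $l<j$, the vector $(A^{\mathsf T}u_l)[i]$ lies in the span of $v_{0,i},\dots,v_{l,i}$, so $\langle u_l,Av_j\rangle=0$. Hence

$$Av_j=X_ju_j+Y_ju_{j+1},\qquad X_j=\sum_ir_i\chi_{j,i}.$$

We reveal $Av_0,A^{\mathsf T}u_1,Av_1,\dots$ in this order. Each queried vector is determined by the earlier answers. By rotation invariance, the compression of $A$ to the orthogonal complements of the vectors queried so far is conditionally standard normal. Thus $Y_j$ has the $\chi$ law with $N-j$ degrees of freedom. For each $j$, the $\chi_{j,i}$ are independent $\chi$ variables with $d_i-j$ degrees of freedom.

Both $X_j$ and $Y_j$ are $1$-Lipschitz functions of standard normal vectors. Also $\mathbb EX_j\ge\sum_ir_i\sqrt{d_i-j-1}\ge(1-\eta)W$ and $\mathbb EY_j\le\sqrt N$. Apply concentration to these variables, and Lemma 2.1 to $K=\{h:|h|=r\}$. With the stated probability,

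$$X_j\ge(1-2\eta)W,\qquad Y_j\le(1-4\eta)W\quad\text{for all }j,$$

and $A\{h:|h|\le r\}$ contains the ball of radius $\eta W$.

Put $c_0=1$, $c_j=-c_{j-1}Y_{j-1}/X_j$ and $h_0=\sum_jc_jv_j/\|c\|_2$. Then $|h_0|=r$ and $|c_M|\le(1-2\eta)^M\le\eta^2$. The sum for $Ah_0$ telescopes to $c_MY_Mu_{M+1}/\|c\|_2$, so $\|Ah_0\|_2\le\eta^2W$. Hence $Ah_0=Ah_1$ for some $h_1$ with $|h_1|\le\eta r$. Take $h=h_0-h_1$. □

## Appendix C

*Proof of Lemma 2.4.* Let $v\ge0$ have at least two nonzero entries, and put $c_i=1-\alpha(v_i/\|v\|_Q)^{Q-1}>0$. By Hölder's inequality,

$$G(v)-G(u)\ge\langle c,v-u\rangle\quad\text{for all }u\ge0.\tag{C.1}$$

(i) If $\zeta$ has at most one nonzero entry, take $l=1$. Otherwise let $v_i=\zeta_i^p$ and $u_i=\xi_i^p$. Then $c$ is nondecreasing. With $c_0=0$, summation by parts in (C.1) gives

$$0\ge\sum_{l=0}^{m-1}(c_{l+1}-c_l)\sum_{i>l}(v_i-u_i).$$

The inner sums are nonnegative for $l\ge k$, and $c_1>0$. So they cannot all be positive for $l<k$.

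(ii) Suppose $i\in S$, $j\notin S$ and $\rho_j\ge\rho_i$. Exchange $i$ and $j$, moving $z_i$ to position $j$. By symmetry and monotonicity, (2.3) is preserved. Hence we may take $S=\{1,\dots,k\}$.

Suppose $\|\rho_{S^c}\|_p>\|\rho_S\|_p$. Then $\rho_{S^c}$ has at least two nonzero entries. Scale it down to $\rho'$ with $\|\rho'\|_p=\|\rho_S\|_p$. We have $\|\rho'\|_q^q\le\rho_k^{q-p}\|\rho'\|_p^p\le\|\rho_S\|_q^q$, and so

$$\|z+\rho'\|_p\ge\|z+\rho_S\|_p,\qquad\|z+\rho'\|_q\le\|z+\rho_S\|_q.$$

With (C.1) this gives $f(z+\rho_{S^c})>f(z+\rho')\ge f(z+\rho_S)$, contradicting (2.3). □

## Appendix D

*Proof of Lemma 2.5.* Put $\gamma_i=(\xi_i^p-\zeta_i^p)_+$, $c_i=(\sqrt{\xi_i^2+1}-\zeta_i)^2$ and $B=\sum_Iw_i^p\gamma_i$.

*Step 1: a bound for $P$.* Let $\theta_p=\max_{s>0}J(s)/s^p$ and $H=\max_{s>0}J(s)/s^{2/\lambda}$. The maxima are attained at $1-1/\lambda$ and $(\lambda-2)/(\lambda-1)$, respectively, and

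$$\theta_p=\Big(1+\frac1\lambda\Big)\Big(1-\frac1\lambda\Big)^{1-p},\qquad H^\lambda=\frac1{D_0K_p},\quad\text{where } D_0=\frac{(\lambda-1)^{\lambda-1}}{\lambda^{2\lambda}}.\tag{D.1}$$

Since $p(1+1/\lambda)=2/\lambda$, we get

$$P\le\Pi(B):=\min\{HB^{1+1/\lambda},\ \theta_pB\}.$$

The function $\Pi$ is Lipschitz with constant $\Lambda=(1+1/\lambda)\theta_p$. For $p\le1/2$ we have $\log\Lambda<(1+p)/\lambda\le p$.

Suppose that $\gamma_i^{\lambda+1}\le RD_0c_i^\lambda$ for all $i$ in a subset $I'\subseteq I$. Hölder's inequality with exponents $\lambda+1$ and $1+1/\lambda$ gives

$$H\Big(\sum_{I'}w_i^p\gamma_i\Big)^{1+1/\lambda}\le\Big(\frac{R\kappa}{K_p}\Big)^{1/\lambda}\sum_{I'}c_i.\tag{D.2}$$

*Step 2: one block.* Drop the index and assume $\gamma>0$. Let $b=\xi-\zeta$, $\beta=b/\xi$ and $s=\sqrt{\xi^2+1}-\xi$. Then $c=(b+s)^2$ and $2s\xi=1-s^2$. It follows that

$$c\ge b^2+\beta,\qquad 2s\zeta\ge1-c.\tag{D.3}$$

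The weighted arithmetic–geometric mean inequality gives

$$\big(pb(2s)^{1-p}\big)^{\lambda+1}\le D_0c^\lambda,\quad\text{with equality if }\frac bs=\frac{\lambda+1}{\lambda-1}.\tag{D.4}$$

Since $\gamma\le pb\zeta^{p-1}$, we obtain

$$\gamma^{\lambda+1}\le(1-c)^{1-\lambda}D_0c^\lambda\qquad\text{if }c<1.\tag{D.5}$$

Also $\gamma\le\xi^p\beta$, so for every $c$,
$$\gamma^{\lambda+1}\le b^2\beta^{\lambda-1}\le\lambda^\lambda D_0c^\lambda.$$
Now (D.2) with $I'=I$ and $R=\lambda^\lambda$ proves (i) for $1/2<p<2/3$.

*Step 3: one block when $p\le1/2$.* Define $v\in(0,1]$ by $v^{3/2}=(1-\sqrt{1-\beta})/\sqrt\beta$, so that $\beta=4v^3/(1+v^3)^2$. Let $0<\vartheta\le\sqrt e$. Separating the cases $\vartheta^2\xi\le1$ and $\vartheta^2\xi>1$ gives

$$\vartheta^{2p}\gamma=(\vartheta^2\xi)^p\big(1-(1-\beta)^p\big)\le\max\{\beta,\ \vartheta v^{3/2}\sqrt b\}.$$

Suppose $c<\vartheta^{2p}\gamma$. Since $c\ge\beta$, the maximum is the second term. Using (D.3) and maximizing over $b$, we get

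$$0<\vartheta^{2p}\gamma-c\le3\Big(\frac\vartheta4\Big)^{4/3}v^2-\frac{4v^3}{(1+v^3)^2}.\tag{D.6}$$

Hence $v/(1+v^3)^2<0.231$. This function of $v$ is unimodal and exceeds $0.24$ at both $v=1/4$ and $v=1$. Therefore $v<1/4$.

*Step 4: proof of* (ii). The function $\log\theta_p$ is convex in $p$ and vanishes at $p=0$. So $\theta_p\le\vartheta^{2p}$ with $\vartheta=\theta_{1/2}=\sqrt{32/27}$. For this $\vartheta$ and $v<1/4$, the right side of (D.6) is at most $0.53v^2-3.87v^3<0.0015$. Thus $P\le\theta_pB\le E+0.0015\,\#I$.

*Step 5: proof of* (i) *for $p\le1/2$.* Let $I'=\{i:c_i<e^p\gamma_i\}$. For a block in $I'$, Step 3 with $\vartheta=\sqrt e$ gives $c<\sqrt e\,c^{1/4}/8$, so $c<1/8$. Next, $c^{\lambda+1}<e^2\gamma^{\lambda+1}$. Together with (D.5) and $\lambda\ge3$, this yields

$$(\lambda-1)c<e^2\Big(1-\frac1\lambda\Big)^{\lambda-1}\frac{\lambda-1}{\lambda^2}\big(\lambda(1-c)\big)^{1-\lambda}\le\frac{8e^2}{729(1-c)^2}.$$

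Inserting $c<1/8$ gives $c<0.053$. Inserting that bound gives $(\lambda-1)c<0.1$. Hence $(1-c)^{\lambda-1}>0.9$, and (D.2) applies to $I'$ with $R=1/0.9$. By the Lipschitz bound for $\Pi$,

$$P\le\Big(\frac\kappa{0.9K_p}\Big)^{1/\lambda}\sum_{I'}c_i+\Lambda e^{-p}\sum_{I\setminus I'}c_i.$$

Both coefficients are smaller than $1$. □

## Appendix E

*Proof of Lemma 2.6.* Let $U=(B^{\mathsf T}B+\mu^2I)^{-1}$ and $R(\mu)=u^{\mathsf T}Uu$. By the Cauchy–Schwarz inequality,
$$\langle u,h\rangle^2\le R(\mu)\big(\|Bh\|_2^2+\mu^2\|h\|_2^2\big).$$
Taking $\mu=\|Bh\|_2/\|h\|_2$, we see that it suffices to prove $2\sup_{\mu>0}\mu R(\mu)\le(\log D)^2$.

Gaussian integration by parts gives

$$D\ge\mathbb E\operatorname{tr}(BUB^{\mathsf T})=\frac1D\,\mathbb E\big[\mu^2(\operatorname{tr}U)^2-\operatorname{tr}(BU^2B^{\mathsf T})\big]\ge\frac1D\,\mathbb E\big[\mu^2(\operatorname{tr}U)^2-\operatorname{tr}U\big].$$

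By rotation invariance, $\mathbb ER(\mu)=\mathbb E\operatorname{tr}U/D$. So $X=\mu\,\mathbb ER(\mu)$ satisfies $X^2\le1+X/(D\mu)$, and $X\le2$ for $\mu\ge1/D$.

Since $R$ decreases, summing over the points $\mu=2^j/D$ gives
$$\mathbb E\sup_{1/D\le\mu\le1}\mu R(\mu)=O(\log D).$$
For $\mu\ge1$ we have $\mu R(\mu)\le1$. For $\mu\le1/D$ we have $\mu R(\mu)\le R(0)/D$, which is distributed as the inverse square of a standard normal variable. Markov's inequality completes the proof. □

## Appendix F

*Proof of Theorem 3.1.* Recall that $\mathcal N\ge kd_*$, and take $C$ large.

(i) Let $K$ be the closure of the set of $h/\|h\|_2$ with $F(x+h)\le F(x)$ for some $x\in\mathcal X$. Lemma 2.2 gives $\omega(K)\le(1+\epsilon/12)\sqrt{\mathcal N}$. Also $\sqrt N-\sqrt{\mathcal N}\ge\epsilon\sqrt N/3$ and $\sqrt{N-1}\ge(1-\epsilon/12)\sqrt N$. Lemma 2.1 with $s=\epsilon\sqrt N/12$ yields $\min_K\|Ah\|_2\ge\epsilon\sqrt N/12$.

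(ii) Put $\eta=\epsilon/20$, so that $\sqrt N\le(1-10\eta)\sqrt{\mathcal N}$.

Let $\mathcal X=\{x\}$. Choose $h$ with $F(x+h)\le F(x)$ and $\Omega_x(h)>(1-\eta)\sqrt{\mathcal N}$. Shrinking $x+h$ slightly if necessary, we may assume $a\ne0$. Let $K$ consist of the vectors $h'/\|h\|_2$, where $h'$ has the same $a$ and $r$ as $h$. Then
$$\omega(K)\ge\sum_ir_i\sqrt{d_i-2}\big/\|h\|_2\ge(1-2\eta)\sqrt{\mathcal N}.$$
By Lemma 2.1 with $s=\eta\sqrt{\mathcal N}$, some convex combination $h''$ of these $h'$ lies in $\ker A$. It is nonzero because $a\ne0$, and $|x+h''|\le|x+h|$. So $x$ is not recovered.

Let $\mathcal X=\Sigma(\mathcal S)$. Choose a unit vector $\rho\in\mathcal C$ with $\sum_i\sqrt{d_i}\rho_i\ge(1-\eta)\sqrt{\mathcal N}$, and let $S$ be as in (2.3). Let $r$ be the unit vector proportional to $\rho_S/(1-\eta)+\rho_{S^c}/(1+\eta)$. Then $W\ge(1-3\eta)\sqrt{\mathcal N}$, so Lemma 2.3 applies. After rescaling, it gives $h\in\ker A\setminus\{0\}$ with $|h|\ge\rho$ on $S$ and $|h|\le\rho$ off $S$. Hence $|h|\in\mathcal C$, and Lemma 2.2(ii) gives a signal that is not recovered. The factor $2M+2$ in the probability is absorbed because $\epsilon^2\mathcal N\ge C\log(1/\epsilon)$. □

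## Appendix G

*Proof of Theorem 3.2.* Here $c,C>0$ denote constants independent of $d$.

(i) Let $A_S$ be the submatrix of $A$ formed by the blocks in $S$. If $N<kd$, its kernel is a uniformly distributed nonzero subspace. On vectors supported in $S$, the function $F$ is differentiable at $x$ and $\langle\nabla F(x),x\rangle=pF(x)>0$. So this kernel almost surely contains a descent direction.

For the positive statement it suffices to treat $N=kd$. Suppose that $h\in\ker A\setminus\{0\}$ and $F(x+h)\le F(x)$. We first show that $h$ is small, and then that it vanishes. The events used below do not depend on $h$ and have probability tending to $1$.

*Step 1: $h$ is small.* Let $\epsilon=d^{-1/4}$. By Lemma 2.2(iii), the set of unit vectors with $\Omega_x^2\le(k-\epsilon)d$ has width at most $\sqrt{(k-\epsilon)d}+C$. By Lemma 2.1, the kernel of $A$ misses this set. Put
$$t=\|r\|_1/\|h\|_2^2\le\sqrt m/\|h\|_2,\qquad\zeta=t|x+h|.$$
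Then $f(\zeta)\le f(t\xi)$, and the computation (A.1) gives $P-E>-\epsilon$.

If all $w_i=1$, number the blocks so that $\xi$ is nonincreasing, and replace $\zeta$ by its nonincreasing rearrangement. This preserves $f(\zeta)$ and does not decrease
$$P-E=m-k-\sum_{i=1}^m\Big(\sqrt{t^2\xi_i^2+1}-\zeta_i\Big)^2.$$
Apply Lemma 2.4(i), and then Lemma 2.5(i) with $I=\{l+1,\dots,k\}$, to the profile $t\xi$. This gives $P\le(1-\delta)E$. In the weighted case with $\alpha=0$, Lemma 2.5(i) gives the same bound directly. Thus $E<\epsilon/\delta$.

Since $f(\xi)>0$, monotonicity and homogeneity force $\zeta_i\le t\xi_i$ for some $i\in S$. For this $i$ we have $\sqrt E\ge1/(2t\xi_i+1)$. Hence $t\ge c\epsilon^{-1/2}$, and

$$\|h\|_2\le Cd^{-1/8}.\tag{G.1}$$

*Step 2: $h$ vanishes.* For $i\in S$ let $\Delta_i=\|x[i]+h[i]\|_2-\xi_i\ge-\|a\|_2$. Let $V=\sum_{j\notin S}\|h[j]\|_2$. Since $f(\xi)>0$, all partial derivatives of $G$ lie in $[c,1]$ near $(w_i^p\xi_i^p)_i$. By (G.1) and the mean value theorem,

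$$0\ge F(x+h)-F(x)\ge c\sum_{i\in S}(\Delta_i)_++cV^p-C\|a\|_2.$$

So $V\le C\|a\|_2^{1/p}$, and for $i\in S$,
$$\|h[i]\|_2^2=(\xi_i+\Delta_i)^2-\xi_i^2+2a_i\xi_i\le C\|a\|_2.$$

Let $B=A_S/\sqrt N$. Since $Ah=0$ and $\|A\|\le C\sqrt d$, we have $\|Bh_S\|_2\le CV$. Apply Lemma 2.6 to the $k$ unit vectors $x[i]/\xi_i$, padded with zeros. This gives

$$\|a\|_2^2\le C(\log d)^2\|a\|_2^{1/2+1/p}.$$

The exponent $1/2+1/p$ exceeds $2$ because $p<2/3$. With (G.1), this forces $a=0$ for large $d$. Then $V=0$ and $h_S=0$, a contradiction.

(ii) The ratio $\mathcal N(x)/d$ does not depend on $d$. By Theorem 3.1 it suffices to find a feasible pair in (2.4) with $P>E$. Take $\zeta_S=(1-t^{-2})t\xi$ and one entry off $S$ with $\zeta_j^p=pt^{p-2}f(\xi)$. This is feasible by (2.1), because $(1-t^{-2})^p\le1-pt^{-2}$. As $t\to\infty$, we have $E=O(t^{-2})$ and $P\ge ct^{1-2/p}$. Since $p>2/3$, eventually $P>E$.

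(iii) Let $\sigma=(\lambda-2)/(\lambda-1)<1$ and $c_0=J(\sigma)/k<1$. Choose $b,s>0$ with $(b+s)^2=c_0$ and equality in (D.4). Choose $t$ with $t\xi_i=(1-s^2)/(2s)$ on $S$, and put $\zeta_i=t\xi_i-b$ there. This is positive by (D.3), and $E=J(\sigma)$.

By concavity, $\gamma=(t\xi_i)^p-\zeta_i^p>pb(2s)^{1-p}$. So (D.1) and (D.4) give
$$(k\gamma)^{\lambda+1}>kD_0J(\sigma)^\lambda=k\sigma^2/K_p\ge\sigma^2.$$
Hence $k\gamma>\sigma^p$. An entry slightly larger than $\sigma$ can therefore be placed off $S$, which makes $P>E$.

(iv) Rearrange $\zeta$ as in Step 1, and apply Lemmas 2.4(i) and 2.5(ii) in (2.4). □

## Appendix H

*Proof of Theorem 3.3.* We first show that for all $\rho\ge0$ and $S\in\mathcal S$,

$$\sum_iJ(\rho_i)+\sum_{j=0}^L\theta(\nu_j)\Big(\sum_{i\in\tilde T_j\cap S}\rho_i^p-\sum_{i\in\tilde T_j\setminus S}\rho_i^p\Big)\le\Psi.\tag{H.1}$$

A class with $\nu_j\ge1/2$ contributes at most $m_j=k_j\psi(\nu_j)$. For any other class, use the notation (3.1) and put $s=(1+b^{1-p})/(1+b^{2-p})\le2$. Then $\tau=sb$ and $\theta=\frac2p(s-1)s^{1-p}$. So the concave function $J(u)+\theta u^p$ is maximal at $u=s$.

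The number $\tau$ increases with $b$ and equals $\tau_p=2(1-p)/(2-p)$ at $b=b_p$. The function $(1-u)u^{1-p}$ is unimodal with peak at $\tau_p/2$. Hence $\theta(\nu)\le\theta(0)\le2$, and $J(u)-\theta u^p$ is maximal at $0$ or at $\tau$. Its value at $\tau$ is $\frac{2-p}p\tau(\tau-\tau_p)\ge0$, so this value is the maximum.

If $b=b_p$, that maximum is zero. Otherwise $m_j-k_j=k_jb^{-p}$. A class with $k_j=0$ therefore contributes at most $0$, and any other class contributes at most
$$k_j\big(J(s)+b^{-p}J(\tau)\big)=k_j\psi(\nu_j).$$
This proves (H.1).

(ii) Let $\rho\in\mathcal C$, with $S$ and $z$ as in (2.3). Scale $\rho$ to maximize $\sum_iJ(\rho_i)$. Then $\|\rho\|_1=\sum_iJ(\rho_i)\le\mathcal N(\mathcal S)/d$. Next truncate the entries off $S$ at $1$. This preserves (2.3), does not decrease the objective, and ensures $\|\rho_{S^c}\|_q^q\le\mathcal N(\mathcal S)/d$.

Let $v_i=(w_i\rho_i)^p$. By (2.1) and (2.3),
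$$f(z)+G(v_{S^c})\le f(z+\rho_{S^c})\le f(z+\rho_S)\le f(z)+\|v_S\|_1.$$
Thus $\|v_{S^c}\|_1-\|v_S\|_1\le\alpha\|\rho_{S^c}\|_q^p$. Insert this in (H.1), using $\theta(\nu_j)=\theta(0)(w_j^*)^p$.

(i) Fix $S\in\mathcal S$ and $i_0\in S$ of largest weight. Let $k_j'$ be the number of elements of $S\setminus\{i_0\}$ in $\tilde T_j$. Define $\rho$ on each class that meets $S$ as follows, and let it be zero elsewhere.

- If $\nu_j<1/2$, put $\rho_i=s$ on $\tilde T_j\cap S$ and $\rho_i=\tau$ on $\lfloor k_j'b^{-p}\rfloor\le m_j-k_j$ other indices.
- If $\nu_j\ge1/2$, put $\rho_i=1$ on $\tilde T_j\cap S$ and on $\min\{k_j',m_j-k_j\}$ other indices.

Compared with $\Psi$, each class loses at most $1$. The class of $i_0$ loses at most a further $b^{-p}J(\tau)\le\psi\le4$. So $\sum_iJ(\rho_i)\ge\Psi-L-5$.

By construction $\|v_{S^c}\|_1\le\|v_{S\setminus\{i_0\}}\|_1$. If $v_{S^c}=0$, then (2.3) holds with $z=0$. Otherwise $w_{i_0}>0$, and shrinking $\rho_{S^c}$ arbitrarily little makes the inequality strict. Let $z=Ye_{i_0}$, where $e_{i_0}$ is a coordinate vector. Since $Q>1$,
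$$f(z+\rho_U)-f(z)\to\|v_U\|_1\quad(Y\to\infty)$$
for every $U\not\ni i_0$. So (2.3) holds for large $Y$.

(iii) Take $L=0$. The lower bound is (i). The upper bound follows from (H.1) and Lemma 2.4(ii). □

## Appendix I

*Proof of Theorem 3.4.* Let $c\in\mathbb R^m$ have $k-1$ entries $1$, then one entry $1-\alpha$, then $m-k$ entries $-1$. The squared distance from $\mathbf 1$ to the half-space $H_\alpha=\{\rho:\langle c,\rho\rangle\ge0\}$ is
$$\delta_\alpha=\frac{(m-2k+\alpha)^2}{m-2\alpha+\alpha^2}.$$
We must show that $\operatorname{dist}^2(\mathbf 1,\mathcal C)=\delta_\alpha$. Let $S=\{1,\dots,k\}$.

For $\rho\ge0$ and $z=Ye_k$, we have $f(z+\rho_S)-f(z+\rho_{S^c})\to\langle c,\rho\rangle$ as $Y\to\infty$. So $\langle c,\rho\rangle>0$ implies $\rho\in\mathcal C$. For $k\ge2$ the projection of $\mathbf 1$ onto $H_\alpha$ is nonnegative. Increasing its first entry slightly gives a point of $\mathcal C$. Hence $\operatorname{dist}^2(\mathbf 1,\mathcal C)\le\delta_\alpha$.

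Conversely, suppose that $\rho\in\mathcal C$ and $\|\rho-\mathbf 1\|_2^2<\delta_\alpha$. We may assume $\rho$ is nonincreasing. By Lemma 2.4(ii), (2.3) holds with this $S$, and $\rho\in H_0$.

Put $\nu=k/m$. The projection $\rho^0$ of $\mathbf 1$ onto $H_0$ equals $2(1-\nu)$ on $S$ and $2\nu$ off $S$. Moreover $\|\rho-\rho^0\|_2^2\le\delta_\alpha-\delta_0\le3$. With $\sigma=\|\rho_S\|_1/k$, we get
$$\sigma\ge2(1-\nu)-2/\sqrt k,\qquad\|\rho_{S^c}\|_2\le2\sqrt{k\nu(1-\nu)}+2.$$
For large $k$, it follows that $\|\rho_{S^c}\|_2\le\varkappa\sigma\sqrt k$ with $\varkappa=\varkappa(\bar\nu)<1$. Interpolating with $\|\rho_{S^c}\|_1\le k\sigma$ gives $\|\rho_{S^c}\|_q\le\varkappa^{2-2/q}\sigma k^{1/q}$. On the other hand, $\|\rho_S\|_q\ge\sigma k^{1/q}$ and $\rho_k\le\sigma$. Hence, for $k\ge k_0(q,\bar\nu)$,

$$\|\rho_{S^c}\|_q+\rho_k\le\|\rho_S\|_q.\tag{I.1}$$

The function $\phi(u)=(u^{1/q}+\rho_k)^q-\rho_k^q$ is concave and vanishes at $0$, so it is subadditive. By convexity of the $q$th power, $\phi(z_i^q)\le(z_i+\rho_i)^q-\rho_i^q$ for $i\in S$. Using (I.1),

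$$\phi\big(\|z+\rho_{S^c}\|_q^q\big)\le\sum_{i\in S}\phi(z_i^q)+\phi\big(\|\rho_{S^c}\|_q^q\big)\le\|z+\rho_S\|_q^q-\rho_k^q.$$

That is, $\|z+\rho_{S^c}\|_q+\rho_k\le\|z+\rho_S\|_q$. Now (2.3) gives $\|\rho_{S^c}\|_1\le\|\rho_S\|_1-\alpha\rho_k$. So $\rho\in H_\alpha$, which contradicts $\|\rho-\mathbf 1\|_2^2<\delta_\alpha$. □
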